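# Self-Directed Learning of Small Cut-Borders and Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-directed node classification when the labeling is binary and at most $b$ nodes have a neighbor with the other label. A graph traversal learns every such labeling with $b+1$ mistakes, whatever the graph. We ask how many mistakes a *given* graph forces. Let $p(b)$ be the largest number of clusters into which the graph can be divided with at most $b$ nodes on the borders. Any learner can be forced to make $p(b)$ mistakes. We give a deterministic polynomial-time algorithm that makes $O(p((1+\varepsilon)b)\ln(2/\varepsilon))$ mistakes for any $\varepsilon\in(0,1]$, with no dependence on the number of nodes. The result extends to the labelings of cost at most $b$ under any nonnegative submodular cost. In particular, the number of mistakes is at most linear in the VC dimension of the labelings of cost at most $2b$. For general submodular costs, the factor $\ln(2/\varepsilon)$ is necessary.

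## 1 Introduction

We consider a learner that is given a graph $G=(V,E)$ on $n$ nodes, each carrying a hidden label in $\{0,1\}$. In every trial it picks a new node, predicts its label, and sees the true one. It has to go through all nodes and wants to make few mistakes. Sokolov et al. (2025) introduced this problem as *self-directed node classification*.

A standard inductive bias for such problems is homophily: adjacent nodes tend to have the same label. Sokolov et al. measure it by the size of the *cut-border* $\partial\mathcal C_y$, the set of nodes that have a neighbor with a different label. Their algorithm Traverse walks along a spanning tree and copies each label from the parent. It makes at most $|\partial\mathcal C_y|+1$ mistakes.

This guarantee uses only that $G$ is connected. In a richly connected network, however, detaching even one community may create thousands of border nodes. A cut-border of that size then leaves the adversary only a few real choices, and one would hope to make only a few mistakes. The lower bound of Sokolov et al. leaves room for this, because it constrains the merging degree of the labeling and allows a much larger cut-border. We therefore ask:

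> Given a graph $G$ and a budget $b$, how many mistakes are needed to learn the labelings with $|\partial\mathcal C_y|\le b$?

There is an obvious obstacle. If $V$ can be divided into $p$ clusters with at most $b$ border nodes, the adversary can label the clusters independently and force $p$ mistakes. We show that this is essentially the only obstacle. The proof uses just one property of the cut-border, which is that its size is submodular.

**Main contributions.**

1. We give a deterministic polynomial-time algorithm, Peel, for learning the labelings of cost at most $b$ under any nonnegative submodular cost. Its mistake bound is within a constant factor of the optimum for budget $(1+\varepsilon)b$, for every fixed $\varepsilon$ (Theorem 5 and Proposition 6).
2. For the cut-border, the optimal number of mistakes on every graph lies between $p(b)$ and $O(p((1+\varepsilon)b)\ln(2/\varepsilon))$. At the same budget, Peel is optimal up to a factor $O(\ln(2b))$ (Theorem 9).
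3. For general submodular costs, the logarithmic dependence on $\varepsilon$ cannot be improved (Proposition 7).
4. On $\kappa$-connected graphs without 4-cycles, the bound $b+1$ improves to $O(1+b/\kappa)$ for $b<\kappa^2/4$ (Corollary 10).

**Related work.** Self-directed learning goes back to Goldman and Sloan (1994). Its optimal mistake bound has exact game-theoretic characterizations (Ben-David et al., 1997; Devulapalli and Hanneke, 2024), but these do not yield efficient algorithms. It is not bounded by any function of the VC dimension, even for intersection-closed classes (Kuhlmann, 1999). For the cut-border, the closest result is the bound for Traverse above. Cesa-Bianchi et al. (2011) study a related exploration model in terms of the merging degree.

More is known when homophily is measured by the weight of the cut-*edges*. Herbster et al. (2005) and Cesa-Bianchi et al. (2013) give mistake bounds for adversarial orders. The recent strong thin tree theorem (OpenAI, 2026a,b) constructs, in any $\lambda$-edge-connected graph, a spanning tree containing an $O(1/\lambda)$ fraction of every cut. Traversing this tree gives $O(1+b/\lambda)$ self-directed mistakes on labelings with $b$ cut-edges. That theorem concerns edge cuts only, and we do not use it.

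Guillory and Bilmes (2011) proposed symmetric submodular functions as measures of label complexity in batch active learning, extending the minimum-cut classifier of Blum and Chawla (2001). Oum and Sokołowski (2026) encode the sets of a fixed small value of an integer-valued symmetric submodular function. Our budgets can be arbitrarily large.

We borrow two classical ideas. One is to describe minimum cuts by implications between nodes (Picard and Queyranne, 1980). The other is uncrossing (Lovász, 1983). Our main structural lemma was suggested by a theorem of Mader (1985), by which large minimum outdegree in a digraph forces a highly edge-connected pair of nodes.

## 2 Preliminaries

Graphs are simple and connected. We identify a labeling $y:V\to\{0,1\}$ with its set $S$ of positive nodes. For a class $\mathcal H\subseteq2^V$, let $\mathrm M(\mathcal H)$ be the smallest worst-case number of mistakes of a deterministic self-directed learner that knows $S\in\mathcal H$. The class *shatters* $D\subseteq V$ if every subset of $D$ has the form $R\cap D$ with $R\in\mathcal H$. The largest size of a shattered set is $\mathrm{vc}(\mathcal H)$.

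**Submodular costs.** A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad\text{for all }A,B\subseteq V.$$
We write $\mathcal H_b=\{S:f(S)\le b\}$. Fixing the labels of some nodes leaves a submodular function on the others. We access $f$ through a value oracle, with which it can be minimized in strongly polynomial time (Grötschel et al., 1988).

**Hypergraph cuts and the cut-border.** In a hypergraph with nonnegative weights, a partition of $V$ *cuts* the hyperedges that meet more than one part. The total weight $f(S)$ cut by $\{S,V\setminus S\}$ is submodular. Let $p(b)$ be the largest number of parts in a partition that cuts weight at most $b$.

A node lies in the cut-border exactly when its closed neighborhood is cut. Hence $|\partial\mathcal C_y|$ is the cut function of the hypergraph of closed neighborhoods, with one unit-weight hyperedge per node. For this hypergraph, $p(b)$ is the quantity in the abstract.

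**Cubes.** A *$k$-cube* is a family
$$\Big\{O\cup\bigcup_{i\in I}Y_i:\ I\subseteq[k]\Big\},$$
where $O,Y_1,\dots,Y_k$ are pairwise disjoint and the *blocks* $Y_i$ are nonempty. Let $\mathrm{cube}(\mathcal H)$ be the largest $k$ for which $\mathcal H$ contains a $k$-cube. Taking one node from each block shows that $\mathrm{cube}(\mathcal H)\le\mathrm{vc}(\mathcal H)$.

## 3 Self-directed learning with a submodular cost

This section presents the algorithm and its guarantee. Complete proofs are in the appendix.

For an arbitrary class, the known bounds are $\Omega(\mathrm{vc}(\mathcal H)/\ln n)\le\mathrm M(\mathcal H)\le O(\mathrm{vc}(\mathcal H)\ln n)$ (Ben-David et al., 1997). The upper bound comes from Halving (Littlestone, 1988), which takes a vote over all consistent hypotheses. We want to avoid both the vote and the factor $\ln n$.

Fix a scale $\theta>0$ and a submodular function $f$ on a set $Z$ of unlabeled nodes. Call $P\subseteq Z$ *cheap* if $f(P)\le\min f+\theta$. Call a node *unanimous* if it lies in all cheap sets or in none. A unanimous node is a good one to predict, since a mistake raises the minimum cost of a consistent labeling by more than $\theta$.

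If there is no unanimous node, mistakes need not raise this minimum. We then choose nodes so that mistakes contribute to a shattered set. For that we need groups of nodes that can be switched off at small cost, however the remaining labels turn out.

**Definition 1 (Batch).** Let $Y_1,\dots,Y_m\subseteq Z$, with $m\ge1$, be disjoint *groups* with *heads* $v_i\in Y_i$. Put $Y=\bigcup_iY_i$, $O=Z\setminus Y$, and
$$g(X)=f(O\cup X)-f(O)\qquad(X\subseteq Y).$$
The groups form a *batch* if the following hold.

- **(B1)** Every cheap set that contains $v_i$ contains $Y_i$.
- **(B2)** $g(Y_i)\le32\theta$ for every $i$.
- **(B3)** $g(X)\ge-40\theta\,|X\cap\{v_1,\dots,v_m\}|$ for every $X\subseteq Y$.
- **(B4)** For all $I\subseteq J\subseteq[m]$ with $J\ne\emptyset$, some set $Q$ with $f(Q)\le\min f+3\theta|J|$ contains $Y_i$ for $i\in I$ and is disjoint from $Y_i$ for $i\in J\setminus I$.

**Lemma 2.** *If $Z\neq\emptyset$ and no node is unanimous, then a batch exists and can be found in polynomial time.*

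The following procedure learns all labels in $Z$. The scale $\theta$ is the same in all recursive calls. Cheap sets and batches always refer to the function passed to the current call.

> **Algorithm 1: Reveal$(f,Z)$.** If $Z=\emptyset$, return.
>
> **Step 1: predict a unanimous node.** If there is a unanimous node, predict the label that the cheap sets give it, and go to Step 5.
>
> **Step 2: predict the heads.** Compute a batch and predict $0$ for every head. For $X\subseteq Y_i\setminus\{v_i\}$, put $g_i(X)=g(X\cup(S\cap\{v_i\}))$.
>
> **Step 3: groups with a negative head.** For every $i$ with $y(v_i)=0$, call Reveal$(g_i,Y_i\setminus\{v_i\})$.
>
> **Step 4: groups with a positive head.** If a head $v_i$ is the only positive node seen in Steps 2 and 3, predict $1$ for the other nodes of $Y_i$, stopping at the first mistake. Otherwise, call Reveal$(g_i,Y_i\setminus\{v_i\})$ for every $i$ with $y(v_i)=1$.
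>
> **Step 5: continue.** Let $K$ be the set of nodes revealed in Steps 1–4. Call Reveal$(f',Z\setminus K)$, where $f'(X)=f(X\cup(S\cap K))$.

Let $\phi(j)=\max(2j-1,0)$. A *$j$-witness* for $(f,S)$ is a set of $j$ nodes that is shattered by
$$\{R\subseteq S:\ f(R)\le f(S)+144\,\theta\,\phi(j)\}.$$

**Proposition 3.** *For every submodular $f:2^Z\to\mathbb R$ and every target $S\subseteq Z$, there is an integer $\ell\ge0$ such that*

- *(a) Reveal$(f,Z)$ makes at most $2(f(S)-\min f)/\theta+450\,\phi(\ell)$ mistakes;*
- *(b) $(f,S)$ has a $j$-witness for every $0\le j\le\ell$.*

A large shattered set does not in general force many self-directed mistakes. For submodular costs it does, after an increase of the budget.

**Lemma 4.** *Let $f$ be submodular and $t>0$. If the sets of cost at most $\min f+t$ shatter $d\ge2$ nodes, then the sets of cost at most $\min f+6t$ contain a $k$-cube with $k>d/2$.*

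It remains to choose $\theta$. Our main algorithm does so in phases, while maintaining a guess $d$ of the dimension.

> **Algorithm 2: Peel$(f,b,\varepsilon)$.** Set $d=2$. While unlabeled nodes remain, run the following phase.
>
> 1. Let $Z$ be the set of unlabeled nodes, and let $\tilde f$ be the function on $Z$ obtained from $f$ by fixing the known labels. Put $\mu=\min\tilde f$ and $s=(1+\varepsilon)b-\mu$.
> 2. Run Reveal$(\tilde f,Z)$ with $\theta=s/(3456\,d)$. Interrupt it if it reaches $1500\,d$ mistakes.
> 3. If it was interrupted and some labeling of cost at most $\mu+s/12$ is still consistent with all known labels, double $d$.

**Theorem 5 (Mistake upper bound).** *Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, $b>0$ and $\varepsilon\in(0,1]$. Peel is deterministic, runs in polynomial time, and makes*
$$O\Big(\big(1+\mathrm{cube}(\mathcal H_{(1+\varepsilon)b})\big)\ln\frac2\varepsilon\Big)$$
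*mistakes on every labeling in $\mathcal H_b$. In particular, $\mathrm M(\mathcal H_b)=O(1+\mathrm{vc}(\mathcal H_{2b}))$.*

All hidden constants are absolute. We have not tried to optimize them.

**Correctness.** We outline the argument here and give the details in Appendix B. Call a group *active* if it contains a positive node. Inactive groups cause no mistakes, by (B3). If two or more groups are active, learning them separately loses $O(\theta)$ in cost per group. The recursion branches at this point, so the loss can be charged to the nodes of the shattered set.

A single active group is the delicate case, since a long chain of such calls must not accumulate losses. If its head is negative, (B3) shows that the recursive call loses nothing. If its head is positive, Step 4 avoids the recursive call. Either the whole group is positive and adds a node to the shattered set, or (B1) shows that the minimum cost has risen by more than $\theta$.

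Finally, every interrupted phase of Peel either shrinks $s$ by a constant factor or certifies a cube of dimension greater than $d/2$.

### 3.1 Lower bounds

**Proposition 6.** *Every nonempty class satisfies $\mathrm M(\mathcal H)\ge\mathrm{cube}(\mathcal H)$. A randomized learner makes at least $\mathrm{cube}(\mathcal H)/2$ mistakes in expectation on some labeling.*

Thus Peel makes $O((1+\mathrm M(\mathcal H_{(1+\varepsilon)b}))\ln(2/\varepsilon))$ mistakes on $\mathcal H_b$. The larger budget in Theorem 5 is needed, and the dependence on $\varepsilon$ there is optimal already for cube dimension one.

**Proposition 7.** *Let $r\ge1$, $b=2^r-1$ and $\varepsilon=2^{-r}$. There is a nonnegative integer-valued submodular function with $\mathrm{cube}(\mathcal H_{(1+\varepsilon)b})=1$ and $\mathrm M(\mathcal H_b)\ge\lfloor r/2\rfloor$.*

## 4 Learning homophilic labelings

For cuts, cubes and partitions are equivalent up to a constant factor, with no change of budget.

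**Proposition 8.** *Every hypergraph cut function satisfies $p(b)\le\mathrm{cube}(\mathcal H_b)<4p(b)$ for all $b\ge0$.*

Combining this with Theorem 5 and Proposition 6 gives our answer to the question of the introduction.

**Theorem 9.** *Let $G$ be a graph, $b\ge1$ an integer, and $\mathcal H_b$ the class of binary labelings with $|\partial\mathcal C_y|\le b$. For every $\varepsilon\in(0,1]$,*
$$p(b)\ \le\ \mathrm M(\mathcal H_b)\ \le\ O\Big(p\big((1+\varepsilon)b\big)\ln\frac2\varepsilon\Big),$$
*and Peel achieves the upper bound in polynomial time. In particular, it makes $O(p(2b))$ mistakes with $\varepsilon=1$, and $O(p(b)\ln(2b))$ mistakes with $\varepsilon=1/(2b)$.*

In a partition with at least two parts, every part has a border node. So $p(2b)\le2b$, and our guarantee is never worse than that of Traverse by more than a constant factor.

### 4.1 Bounds for specific graph families

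*Highly connected graphs.* Here the improvement over Traverse is unbounded.

**Corollary 10.** *Let $G$ be $\kappa$-vertex-connected with no 4-cycle, and let $b<\kappa^2/4$. Then Peel with $\varepsilon=1$ makes $O(1+b/\kappa)$ mistakes on every binary labeling with $|\partial\mathcal C_y|\le b$.*

*Weighted graphs with a budget on cut-edges.* Now take the edges themselves as hyperedges. Then $p(b)$ is the largest $k$ for which the minimum $k$-cut has weight at most $b$.

**Corollary 11.** *For the labelings of a weighted graph whose cut-edges weigh at most $b>0$, we have $\mathrm M(\mathcal H_b)=\Theta(p(b))$. Peel achieves this bound with $\varepsilon=1$.*

This special case can also be derived from the strong thin tree theorem, by splitting the graph into highly connected pieces. Our proof is independent of that theorem.

## 5 Discussion

**Comparison with other learning models.** The choice of order is what removes the dependence on $n$. On a path, the labelings with cut-border at most $2$ include all thresholds, so an adversarial order forces $\Omega(\ln n)$ mistakes. An active learner needs $\Omega(\ln n)$ queries to identify a threshold as well.

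**Open problems.** Proposition 7 uses a cost that is not symmetric. We do not know whether $\mathrm M(\mathcal H_b)=O(p(b))$ holds for the cut-border with no increase of the budget. Traverse also retains three advantages over Peel: it runs in linear time, does not need to know $b$, and handles any number of classes. It would be interesting to combine any of these with the bound of Theorem 9.

## Appendix A. Sets of small submodular cost

We use two standard facts. If $c$ is submodular and nonnegative, then
$$c(A\cup B)\le c(A)+c(B)\quad\text{and}\quad c(A\cap B)\le c(A)+c(B).\tag{1}$$
If $c$ is submodular and $O,X_1,\dots,X_q$ are pairwise disjoint, then
$$c\Big(O\cup\bigcup_iX_i\Big)-c(O)\le\sum_i\big(c(O\cup X_i)-c(O)\big).\tag{2}$$
We also need the following form of uncrossing.

**Observation 12.** *Let $P_1,\dots,P_q$ be sets with union $U$, where $q\ge2$. Let $N$ be the set of nodes lying in at least two of them. Suppose that $c$ is submodular and that $c(X)\ge0$ whenever $\bigcap_iP_i\subseteq X\subseteq N$. Then $c(U)+c(N)\le\sum_ic(P_i)$.*

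*Proof.* Define $U_t$ and $N_t$ in the same way from the first $t$ sets. Submodularity gives $c(U_2)+c(N_2)\le c(P_1)+c(P_2)$. For $t\ge2$ we have $N_{t+1}=N_t\cup(U_t\cap P_{t+1})$. The intersection of these two sets lies between $\bigcap_iP_i$ and $N$, so $c(N_{t+1})\le c(N_t)+c(U_t\cap P_{t+1})$. Hence
$$c(U_{t+1})+c(N_{t+1})\le c(U_t)+c(P_{t+1})+c(N_t),$$
and the claim follows by induction. ∎

### A.1 Proof of Lemma 2

Scale $f$ so that $\theta=1$, and put $c=f-\min f$. Cheap sets are those with $c\le1$. We first build candidate groups as the leaves of a tree, and then prune them.

**The tree.** Since no node is unanimous, there is a cheap set $P_0\ne Z$. The root of the tree is $Z\setminus P_0$. A set $T$ in the tree is processed as follows.

- Suppose that some $v\in T$ has the property that every cheap set containing $v$ contains $T$. Then $T$ is a leaf with head $v$.
- Otherwise, every $v\in T$ lies in a cheap set that does not contain $T$. Choose such a set for each $v$, and keep an inclusion-minimal subfamily $P_1,\dots,P_q$ that covers $T$. Then $q\ge2$. The children of $T$ are the sets
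$$T_a=(T\cap P_a)\setminus\bigcup_{a'\ne a}P_{a'}\qquad(a\in[q]).$$
They are disjoint, and they are nonempty by minimality.

Let $L_1,\dots,L_w$ be the leaves, with heads $v_1,\dots,v_w$. They are disjoint and satisfy (B1). Every internal set has at least two children, so the tree has at most $2w-2$ edges.

**The leaves satisfy (B4).** We find $Q$ with $c(Q)\le3|J|-2$ by induction on $|J|$. For $J=\{i\}$, take $Q=P_0$ if $I=\emptyset$. Otherwise take a cheap set containing $v_i$, which exists because $v_i$ is not unanimous.

For $|J|\ge2$, let $T$ be the lowest common ancestor of the leaves in $J$. Its children split $J$ into at least two nonempty parts $J_a$. Let $Q_a$ be the set for the pair $(I\cap J_a,J_a)$, and put $Q=\bigcup_a(P_a\cap Q_a)$. The set $P_a$ contains $T_a$ and misses the other children, so $Q$ contains and avoids the required leaves. By (1),
$$c(Q)\le\sum_a(3|J_a|-1)\le3|J|-2.$$

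**Any collection of leaves can be removed.** For $I\subseteq[w]$, put $O_I=Z\setminus\bigcup_{i\notin I}L_i$. We claim that
$$0\le c(O_I)<4w\qquad\text{for all }I\subseteq[w].\tag{3}$$
If the root is a leaf, then $O_\emptyset=P_0$, and $O_{\{1\}}=Z$ is the union of $P_0$ and a cheap set containing $v_1$. Both sets have $c\le2$.

Otherwise, we define for every internal set $T$, from the bottom up, a set $R_T$ with $R_T\cap T=O_I\cap T$. Let $P_1,\dots,P_q$ be the cover of $T$, and let $N$ be the set of nodes of $Z$ in at least two of these sets. Let $R_T$ be the union of

- the set $N$,
- the sets $P_a\cap R_{T_a}$ for the internal children $T_a$, and
- the sets $P_a$ for the children $T_a$ that are leaves with index in $I$.

A node of $T$ outside all children lies in $N$ and in no leaf, so it belongs to both $R_T$ and $O_I$. A node of $T_a$ can enter $R_T$ only through the term for $a$. Hence $R_T\cap T=O_I\cap T$.

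Observation 12 gives $c(N)\le q$. By (1), $c(R_T)\le2q+\sum_ac(R_{T_a})$, where the sum is over the internal children. So $c(R_T)$ is at most twice the number of edges below $T$. Since $O_I=P_0\cup R_{\mathrm{root}}$, we get $c(O_I)\le1+2(2w-2)<4w$. This proves (3).

**Pruning for (B2).** Start with $I=\emptyset$. While some $i\notin I$ has $c(O_{I\cup\{i\}})>c(O_I)+16$, add it to $I$. By (3), fewer than $w/4$ indices are added. Write $O^*=O_I$ for the result, and for $i\notin I$ put
$$\delta_i=c(O^*)-\min_{X\subseteq L_i}c(O^*\cup X)\ge0.$$
Applying (2) to the minimizers gives $\sum_i\delta_i\le c(O^*)<4w$. So fewer than $w/4$ indices have $\delta_i>16$. Add all of them to $I$.

More than $w/2$ indices remain outside $I$. For each of them and every $R\supseteq O^*$, submodularity applied to $R$ and $O^*\cup L_i$ gives
$$c(R\cup L_i)-c(R)\le c(O^*\cup L_i)-c\big(O^*\cup(R\cap L_i)\big)\le16+16=32.\tag{4}$$

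**Pruning for (B3).** Set $O=O_I$. Then $O\supseteq O^*$, and $c(O)<4w$ by (3). Let $\eta(X)$ denote the number of heads in $X$. While some $X\subseteq Z\setminus O$ satisfies
$$c(O\cup X)<c(O)-40\,\eta(X),$$
add to $O$ the set $X$ and every leaf whose head lies in $X$.

Every iteration enlarges $O$. By (4), it lowers $c(O)$ by more than $8\eta(X)$. As $c\ge0$, fewer than $w/2$ heads are absorbed in total, so at least one head remains outside $O$.

The groups of the batch are the sets $Y_i=L_i\setminus O$ with $v_i\notin O$. They partition $Z\setminus O$. They inherit (B1) and (B4) from the leaves. Property (B2) is (4) with $R=O$, and (B3) is the stopping condition.

**Runtime.** The tree has fewer than $2|Z|$ sets, and each pruning loop has at most $|Z|$ iterations. Every test requires polynomially many submodular minimizations, with some labels fixed or with the modular term $40\eta$ added. ∎

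### A.2 Proof of Lemma 4

Put $c=f-\min f$ and let $D$ be the shattered set. For $X\subseteq D$, define
$$\bar c(X)=\min\{c(R):R\cap D=X\}\in[0,t].$$
Start from $X=\emptyset$, and add nodes of $D$ one at a time as long as an addition raises $\bar c$ by more than $2t/d$. This stops with $|X|<d/2$. Put $a=\bar c(X)$ and $W=D\setminus X$. Then $|W|>d/2$, so $|W|\ge2$. For each $v\in W$ there is a set $P_v$ with
$$P_v\cap D=X\cup\{v\}\quad\text{and}\quad c(P_v)\le a+2t/d.$$

Let $U$ be the union of these sets, and let $N$ be the set of nodes in at least two of them. Every set between $\bigcap_vP_v$ and $N$ meets $D$ in exactly $X$, and so has $c\ge a$. Observation 12, applied to $c-a$, gives $c(U)+c(N)-2a\le2t$. Thus $c(N)\le4t$. Moreover,
$$c(N\cup P_v)-c(N)\le c(P_v)-c(N\cap P_v)\le2t/d.$$
The sets $P_v\setminus N$ are disjoint, and $v\in P_v\setminus N$. By (2), adding any collection of them to $N$ gives a set with $c\le6t$. These sets form a $|W|$-cube. ∎

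## Appendix B. Analysis of the algorithm

### B.1 Proof of Proposition 3

Scale so that $\theta=1$, and put $\beta=f(S)-\min f$. We use induction on $|Z|$. For $Z=\emptyset$ take $\ell=0$. Every recursive call is on a smaller set, so the proposition applies to it.

Let $\beta'$ and $\ell'$ belong to the call in Step 5, whose target is $S\setminus K$. Then $\beta'=f(S)-\min f'\le\beta$. Every $j$-witness for $(f',S\setminus K)$ is also one for $(f,S)$, as we can add $S\cap K$ to the shattering sets.

**Case 1: Step 1 applies.** If its prediction is wrong, then no cheap set agrees with the revealed label, and $\beta'<\beta-1$. So $\ell=\ell'$ works whether or not the prediction is wrong.

In all other cases a batch is computed. Put $S_i=S\cap Y_i$ and $J=\{i:S_i\ne\emptyset\}$. If there is a recursive call on group $i$, let $\beta_i$ and $\ell_i$ belong to it.

Consider $i\notin J$. The head is predicted correctly. The recursive call has target $\emptyset$, which minimizes $g_i$ by (B3), so $\beta_i=0$. Also $\ell_i=0$, because subsets of $\emptyset$ shatter no node. Hence the groups outside $J$ cause no mistakes.

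**Case 2: $J=\{i\}$, $v_i\in S$, and $S_i\ne Y_i$.** Steps 2–4 make two mistakes, one on $v_i$ and one on a negative node of $Y_i$. By (B1), no cheap set agrees with these two labels. So $\beta'<\beta-1$, and $\ell=\ell'$ works.

In the remaining cases $K=Y$. Write $S_Y=S\cap Y$. For $X\subseteq O$ and $R\subseteq S_Y$, submodularity applied to $X\cup S_Y$ and $O\cup R$ gives
$$f(X\cup R)\le f'(X)+g(R)-g(S_Y).\tag{5}$$
Taking $R=\emptyset$ and minimizing over $X$, we obtain
$$\beta'\le\beta-g(S_Y).\tag{6}$$
Inequality (5) also lets us combine shattered sets:

> **(∗)** Suppose that $D\subseteq Y$ is shattered by sets $R\subseteq S_Y$ with $g(R)\le g(S_Y)+\gamma$, and that $D'$ is a $j'$-witness for $(f',S\setminus Y)$. Then $D\cup D'$ is shattered by subsets of $S$ of cost at most $f(S)+\gamma+144\phi(j')$.

We will use that $\phi(j)+\phi(j')\le\phi(j+j')$.

**Case 3: $J=\emptyset$.** There are no mistakes before Step 5, and $\ell=\ell'$ works.

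**Case 4: $J=\{i\}$ and $v_i\notin S$.** By (B3), $\min g_i=0$. Thus $\beta_i=g(S_Y)$, and (6) gives $\beta_i+\beta'\le\beta$. Put $\ell=\ell_i+\ell'$. All mistakes occur in the call on group $i$ or in Step 5, so (a) holds. For (b), write $j=j_i+j'$ with $0\le j_i\le\ell_i$ and $0\le j'\le\ell'$, and apply (∗) with $\gamma=144\phi(j_i)$.

**Case 5: $J=\{i\}$ and $S_i=Y_i$.** There is one mistake before Step 5. By (B3) and (6), $\beta'\le\beta+40$. Put $\ell=\ell'+1$. Then (a) holds because $1+2\cdot40\le450$. For (b) with $j\ge1$, the sets $\emptyset$ and $Y_i$ shatter $\{v_i\}$, and $g(\emptyset)\le g(Y_i)+40$. Apply (∗) with $\gamma=40$ and $j'=j-1$.

**Case 6: $q=|J|\ge2$.** Every group is now handled by a recursive call. For sets $X_i\subseteq Y_i$, consider
$$\sum_{i\in J}g(X_i)-g\Big(\bigcup_{i\in J}X_i\Big).$$
By submodularity, this quantity does not decrease when one of the $X_i$ grows. When $X_i=Y_i$ for all $i\in J$, it is at most $32q+40q$ by (B2) and (B3). Therefore
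$$\sum_{i\in J}g(S_i)\le g(S_Y)+72q.\tag{7}$$
By (B3), $\beta_i\le g(S_i)+40$. Together with (6) and (7), this gives
$$\beta'+\sum_{i\in J}\beta_i\le\beta+112q.$$
Put $\ell=\ell'+\sum_{i\in J}\max(\ell_i,1)$. Then
$$\phi(\ell')+\sum_{i\in J}\phi(\ell_i)\le2\ell-q=\phi(\ell)-(q-1).$$
There are at most $q$ mistakes on heads. So the total number of mistakes is at most
$$q+2(\beta+112q)+450\phi(\ell)-450(q-1)\le2\beta+450\phi(\ell),$$
because $225q\le450(q-1)$. This proves (a).

For (b), first let $1\le j\le q$. Choose $j$ groups in $J$ and one positive node in each. By (B4), these nodes are shattered by sets $Q$ with $f(Q)\le\min f+3j$. They are also shattered by the sets $S\cap Q$, and
$$f(S\cap Q)\le f(S)+f(Q)-f(S\cup Q)\le f(S)+3j.$$
So they form a $j$-witness.

Now let $q<j\le\ell$. Write $j=j'+\sum_{i\in J}j_i$ with $0\le j'\le\ell'$ and $1\le j_i\le\max(\ell_i,1)$. Each pair $(g,S_i)$ has a $j_i$-witness $D_i$:

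- If $\ell_i\ge1$, use the witness of the recursive call, adding $S\cap\{v_i\}$ to the shattering sets.
- If $\ell_i=0$, use any one node of $S_i$. It is shattered by $\emptyset$ and $S_i$, and $g(\emptyset)\le g(S_i)+40$.

The union of the $D_i$ is shattered by the unions of the corresponding shattering sets $R_i\subseteq S_i$. By (2) and (7),
$$g\Big(\bigcup_{i\in J}R_i\Big)\le\sum_{i\in J}g(R_i)\le g(S_Y)+72q+144\sum_{i\in J}\phi(j_i).$$
By (∗), we obtain $j$ nodes shattered by subsets of $S$ whose cost exceeds $f(S)$ by at most
$$72q+144(2j-q)\le144\phi(j).$$
This proves (b). ∎

### B.2 Proof of Theorem 5

*Mistake bound.* Let $k=\mathrm{cube}(\mathcal H_{(1+\varepsilon)b})$. The target is always consistent and has cost at most $b$. Hence $0\le\mu\le b$, and $\varepsilon b\le s\le2b$ in every phase. The value of $s$ never increases.

Consider a phase that doubles $d$. Some $S^*\subseteq Z$ with $\tilde f(S^*)\le\mu+s/12$ agrees with all labels revealed in this phase. Reveal is deterministic, so it also makes at least $1500d$ mistakes on the target $S^*$. Proposition 3(a), applied to $S^*$, gives
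$$1500d\le\frac{2s}{12\,\theta}+450\phi(\ell)\le576d+900\ell.$$
Thus $\ell\ge d$. By Proposition 3(b), some $d$ nodes are shattered by sets with
$$\tilde f\le\mu+\frac s{12}+288\,\theta d=\mu+\frac s6.$$
Lemma 4 now gives a cube of dimension greater than $d/2$ whose sets have $\tilde f\le\mu+s=(1+\varepsilon)b$. Adding the positive nodes known at the start of the phase turns it into a cube in $\mathcal H_{(1+\varepsilon)b}$. Hence $d<2k$.

It follows that $d\le\max(2,4k)$ throughout, and that the doubling phases make at most $1500\cdot4k$ mistakes in total.

Every other interrupted phase multiplies $s$ by less than $11/12$. There are at most $\log_{12/11}(2/\varepsilon)\le12\ln(2/\varepsilon)$ such phases. At most one phase is not interrupted. Each of these phases makes at most $1500\max(2,4k)$ mistakes, which proves the bound.

*Runtime.* Every phase reveals a node, so there are at most $n$ phases. Every call of Reveal on a nonempty set reveals a node in its own Step 1 or Step 2, so there are at most $n$ such calls overall. The function passed to a call has the form $X\mapsto f(X\cup F)-\text{const}$ for a fixed set $F$, and is evaluated with one oracle query. Each call does polynomial work by Lemma 2. ∎

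## Appendix C. Remaining proofs

### C.1 Lower bounds

**Proof of Proposition 6.** Fix a $k$-cube in $\mathcal H$. When the learner first selects a node of a block, the adversary gives the whole block the label opposite to the prediction. This forces $k$ mistakes. Against a randomized learner, label the blocks by independent fair coins, which gives at least $k/2$ mistakes in expectation. ∎

**Proof of Proposition 7.** Take a complete binary tree of depth $r$, and let $V$ consist of all its nodes except the root. Give the root the fixed label $0$, and give it an auxiliary parent with the fixed label $1$. For $u\in V$, let $u'$ be its parent and $u''$ its grandparent. Consider the constraints
$$y(u')\le y(u)\le y(u'')\ \text{ if }u\text{ has odd depth},\qquad y(u'')\le y(u)\le y(u')\ \text{ if }u\text{ has even depth}.$$
Call a node *flipped* if its label differs from that of its parent. The root is flipped. Define
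$$f(y)=\sum_{u\in V\text{ flipped}}2^{\,r-\mathrm{depth}(u)}+2^r\cdot\#\{\text{violated inequalities}\}.$$
This is a nonnegative combination of indicators $\mathbf 1[y(a)>y(a')]$, each of which is submodular. So $f$ is submodular.

*The class.* Suppose that the constraints hold above depth $j$, and that flipped nodes there have label equal to their depth modulo $2$. Let $u$ have depth $j$. If $u'$ is not flipped, the constraints force $y(u)=y(u')$. If $u'$ is flipped, they allow both labels, and $u$ is flipped exactly when $y(u)=j\bmod2$. By induction, the constraints hold exactly when the flipped nodes form a subtree containing the root.

A path from the root costs at most $2^r-1$. A subtree that first branches into two nodes at depth $j$ costs at least $\sum_{1\le i<j}2^{r-i}+2\cdot2^{r-j}=2^r$. Since $(1+\varepsilon)b<2^r$, both $\mathcal H_b$ and $\mathcal H_{(1+\varepsilon)b}$ consist of the labelings whose flipped nodes form a path from the root.

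*Cubes.* The paths of length zero and one give a $1$-cube. A $2$-cube consists of four distinct labelings that sum to zero modulo $2$. Every node would then lie on an even number of the four paths. But the endpoint of a longest one lies on no other, so there is no $2$-cube.

*Mistakes.* The adversary maintains a node $z$, initially the root, with two properties: no proper descendant of $z$ has been selected, and every path through $z$ is consistent with the answers so far. These paths give the same labels to all nodes other than the proper descendants of $z$, and the adversary answers accordingly on those nodes.

Suppose that $z$ has depth at most $r-2$ and the learner selects a proper descendant $u$. Let $z_1$ be the child of $z$ whose subtree contains $u$. Moving to the other child of $z$ gives $u$ the label of $z$. Moving to a child of $z_1$ whose subtree does not contain $u$ gives $u$ the opposite label. Both moves preserve the two properties. So the adversary forces a mistake while descending at most two levels, and can do so $\lfloor r/2\rfloor$ times. ∎

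### C.2 Homophilic labelings

**Proof of Proposition 8.** The unions of the parts of a partition form a cube, and they cut only hyperedges that the partition cuts. This gives the first inequality.

For the second, take a $k$-cube in $\mathcal H_b$ and let $m=\lfloor k/4\rfloor$. We show that $p(b)\ge m+1$. This is trivial for $m=0$. Otherwise keep $4m$ of the blocks and consider two random objects:

- the partition $\mathcal P$ whose parts are $m$ uniformly chosen blocks and one part containing all other nodes;
- the member $S$ of the cube that contains $2m$ uniformly chosen blocks.

We claim that every hyperedge $e$ is at most as likely to be cut by $\mathcal P$ as by $S$. Suppose that $e$ meets $r$ of the $4m$ blocks.

- If $r=0$, or if $e$ lies inside one block, then $\mathcal P$ never cuts it.
- If $r=1$ and $e$ has a node outside the blocks, then $\mathcal P$ cuts it with probability $1/4$, and $S$ cuts it with probability at least $1/2$.
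- If $r\ge2$, then $\mathcal P$ leaves it uncut with probability $\binom{3m}{r}/\binom{4m}{r}$, and $S$ leaves it uncut with probability at most $2\binom{2m}{r}/\binom{4m}{r}$. Here $\binom{3m}{r}\ge(3/2)^r\binom{2m}{r}\ge2\binom{2m}{r}$.

So the expected weight cut by $\mathcal P$ is at most $\mathbb E f(S)\le b$. Some outcome of $\mathcal P$ therefore cuts weight at most $b$, and it has $m+1$ parts. ∎

**Proof of Theorem 9.** Apply Theorem 5 and Propositions 6 and 8 to the hypergraph of closed neighborhoods, using $p\ge1$. For $\varepsilon=1/(2b)$ we have $p((1+\varepsilon)b)=p(b+1/2)=p(b)$, because the number of border nodes is an integer. ∎

### C.3 Graph families

**Proof of Corollary 10.** Consider a partition with at least two parts whose set $F$ of border nodes has size at most $2b<\kappa^2/2$. If a part $C$ has a node outside $F$, then $C\cap F$ separates that node from $V\setminus C$, so $|C\cap F|\ge\kappa$. There are at most $2b/\kappa$ such parts.

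Every other part is contained in $F$. Choose one node from each of them. All neighbors of a chosen node lie in $F$, since they are in its own part or adjacent to that part. Degrees are at least $\kappa$, and two nodes have at most one common neighbor. So any $j\le\kappa$ chosen nodes have at least $j\kappa-\binom j2\ge j\kappa/2$ neighbors in total. Taking $j=\kappa$ would contradict $|F|<\kappa^2/2$. Thus fewer than $\kappa$ nodes were chosen, and the same inequality bounds their number by $4b/\kappa$.

Hence $p(2b)\le\max(1,6b/\kappa)$, and Theorem 9 applies. ∎

**Proof of Corollary 11.** Take a partition into $q=p(2b)$ parts that cuts weight at most $2b$. Every cut edge leaves exactly two parts, so the boundary weights of the parts sum to at most $4b$. The $\lfloor q/4\rfloor$ parts with the lightest boundaries have total boundary weight at most $b$. Keeping them and merging all others shows that $p(b)\ge\lfloor q/4\rfloor+1>p(2b)/4$. The claim follows from Theorem 5 with $\varepsilon=1$ and Propositions 6 and 8. ∎
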